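# The thinnest symmetric shell of a high-dimensional simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly an arbitrary norm of a uniform random point in the centered regular simplex with $n$ vertices can concentrate. As $n\to\infty$, the smallest ratio of variance to squared mean is asymptotic to $\sigma_*^2/n$, with an explicit constant $\sigma_*^2\approx0.274$. This follows from an asymptotically sharp inequality: the fractions of the volume and of the surface of the simplex contained in a convex body symmetric about the centroid differ by at most $(1+o(1))/(\sigma_*\sqrt{2\pi n})$. For each volume fraction in $(0,1)$ we construct asymptotically extremal bodies and show that they are unique up to a vanishing part of the simplex. No $\ell_q$-ball with fixed $1\le q<\infty$ is extremal.

## 1 Introduction and main results

A recurring phenomenon in high-dimensional probability is that the volume of a convex body lies almost entirely between two close dilates of a second body. A classical instance is the threshold found by Schechtman and Schmuckenschläger [14] for intersections of $\ell_p^n$-balls. Its critical window is described by central limit theorems [8, 15], and related results hold for mixed-norm and Lorentz balls [6, 7]. If the second body is a Euclidean ball, one arrives at the thin-shell problem. There, Chen and Klartag [3] recently showed that the regular simplex maximizes the variance of the squared Euclidean norm among isotropic convex bodies.

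For the centered regular simplex, Baci, Kabluchko, Prochno, Sonnleitner, and Thäle [1] proved that the $\ell_q$-norm of a random point, $1\le q<\infty$, has asymptotically Gaussian relative fluctuations of size $\sigma_q/\sqrt n$. Their formula gives $\sigma_2^2=1$ and $\sigma_1^2=2e-5\approx0.437$, so the $\ell_1$-norm follows the simplex more closely than the Euclidean norm does.

In this work we ask which norm follows it most closely. For a symmetric body the answer is the body's own norm, whose relative fluctuations have order $1/n$. The gauge of the simplex, however, is not a norm, and it is not clear whether some symmetric polytope with many facets could imitate it. We show that this is impossible, and we find the optimal constant and the optimal bodies.

To state the results, let $n\ge3$, $\mathbf 1=(1,\dots,1)$, and
$$H_n:=\Big\{x\in\mathbb R^n:\sum_{i=1}^nx_i=0\Big\},\qquad \Delta:=\operatorname{conv}\{e_1,\dots,e_n\}-\tfrac1n\mathbf 1\subset H_n .$$
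Let $Z_n$ be uniformly distributed in $\Delta$. By a *symmetric body* we mean the closed unit ball of any norm on $H_n$. No invariance under permutations is assumed. For Borel sets $K\subset H_n$ put
$$v_n(K):=\mathbb P[Z_n\in K],\qquad s_n(K):=\frac{\operatorname{vol}_{n-2}(K\cap\partial\Delta)}{\operatorname{vol}_{n-2}(\partial\Delta)} .$$
For a symmetric body, these fractions are linked by the following formula for the right derivative (see Section 2.1):
$$t\,\frac{d}{dt}v_n(tK)=(n-1)\big(v_n(tK)-s_n(tK)\big).\tag{1}$$

The optimal constant is defined through a weight on $[0,1]$. For $r\in[\frac12,\frac35]$ let
$$b_r:=\frac{1-r}{r}\cdot\frac{(1+r)\log(1/r)-2(1-r)}{1-r-r\log(1/r)},\qquad a_r:=\frac{b_r}{1-r}+\frac{1-r}{r},$$
and define the continuous function
$$w_r(u):=\begin{cases}a_r-b_r/(1-u)&:u\le r,\\ (1-u)/u&:u\ge r.\end{cases}$$
Fix $r\in[\frac12,\frac35]$ such that
$$\int_0^1w_r(u)\,\frac{1-2u}{1-u}\,du=0\tag{2}$$
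(existence is checked in Section 3.1), and set
$$w:=\frac{w_r}{\int_0^1w_r},\qquad \sigma_*^2:=\int_0^1(w(u)-1)^2\,du .$$
Numerically, $r\approx0.548$ and $\sigma_*^2\approx0.274$. We write $\Phi$ for the standard Gaussian distribution function and $I:=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$.

Our first result says that a symmetric body can hardly distinguish the simplex from its boundary.

**Theorem A.** *There is an absolute constant $C$ such that, for all $n\ge3$ and all symmetric bodies $K\subset H_n$,*
$$0\le v_n(K)-s_n(K)\le\frac{I(v_n(K))}{\sigma_*\sqrt n}+Cn^{-4/7}.$$

Without symmetry the difference can be arbitrarily close to $1$, as a slightly shrunken copy of $\Delta$ shows. Through (1), Theorem A limits the steepness of every volume threshold.

**Theorem B.** *For all $n\ge3$ and every symmetric body $K\subset H_n$ there is a nondecreasing, $\sigma_*^{-1}$-Lipschitz function $\zeta:\mathbb R\to\mathbb R$ with*
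$$\sup_{t\in\mathbb R}\big|v_n(e^{t/\sqrt n}K)-\Phi(\zeta(t))\big|\le Cn^{-1/14},$$
*where $C$ is an absolute constant. In particular, for all $t\ge0$,*
$$v_n\big(e^{t/\sqrt n}K\setminus K\big)\le2\Phi\Big(\frac t{2\sigma_*}\Big)-1+2Cn^{-1/14}.$$

We have not optimized the error terms, but the main terms cannot be improved. Let $z_{[1]}\ge\dots\ge z_{[n]}$ be the ordered coordinates of $z\in H_n$, and put
$$W_n(u):=uw(u)+n^{-1/4}\min\{3u,1-u\},\qquad \Lambda_n(z):=n\sum_{j=1}^{n-1}W_n\big(\tfrac jn\big)\big(z_{[j]}-z_{[j+1]}\big).$$

**Theorem C.** *The formula $\|z\|_*:=\max\{\Lambda_n(z),\Lambda_n(-z)\}$ defines a norm on $H_n$, and*
$$\sqrt n\Big(\frac{\|Z_n\|_*}{\mathbb E\|Z_n\|_*}-1\Big)\xrightarrow[n\to\infty]{d}\mathcal N(0,\sigma_*^2),$$
*with convergence of the variances. For fixed $p\in(0,1)$, let $K^*_{n,p}$ be the centered ball of this norm with $v_n(K^*_{n,p})=p$. Then*
$$\sqrt n\,\big(v_n(K^*_{n,p})-s_n(K^*_{n,p})\big)\longrightarrow I(p)/\sigma_* .$$

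This answers our question.

**Corollary 1.1.** *With the infimum taken over all norms on $H_n$,*
$$\lim_{n\to\infty}\ n\,\inf_{\|\cdot\|}\frac{\operatorname{Var}\|Z_n\|}{(\mathbb E\|Z_n\|)^2}=\sigma_*^2 .$$
*Moreover, for any sequence of norms $\|\cdot\|_{(n)}$ on $H_n$, every real-valued limit in distribution of $\sqrt n(\|Z_n\|_{(n)}-1)$ has variance at least $\sigma_*^2$.*

Finally, there is essentially one way to attain equality in Theorem A.

**Theorem D.** *Let $p\in(0,1)$, and let $K_n\subset H_n$ be symmetric bodies with $v_n(K_n)\to p$ and $\sqrt n(v_n(K_n)-s_n(K_n))\to I(p)/\sigma_*$. Then $v_n(K_n\triangle K^*_{n,p})\to0$.*

Let us compare these statements with earlier work. To our knowledge, the only bound on the derivative in (1) previously available for all norms is the one given by $s_n\ge0$, which allows thresholds of width $1/n$. For a Gaussian vector, polar coordinates show that the Euclidean norm has the smallest normalized variance, see Paouris and Valettas [11, Lemma 4.1]. In the simplex that argument yields only a lower bound of order $n^{-2}$. Theorem A may also be viewed as a reverse isoperimetric inequality for dilations, in the spirit of the Gaussian perimeter bounds of Ball [2] and Nazarov [10].

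The proof of Theorem A writes $v_n-s_n$ as a sum of coordinate influences and uses that marginals of convex sets are log-concave. For Gaussian measure, this approach to dilations appears in the work of De, Nadimpalli, and Servedio [4]. Symmetry enters through a coordinate-by-coordinate coupling of the kind used by Marton [9] and Talagrand [16].

Section 2 collects notation and standard tools, and Section 3 contains the proofs. In Section 4 we compare the results with the situation for $\ell_p^n$-balls and discuss the role of the centroid.

## 2 Preliminaries

### 2.1 General notation

The letters $C,c$ denote positive absolute constants that may change from line to line. For $x\in\mathbb R^n$ we write $\bar x:=\frac1n\sum_ix_i$. The variables $E,E_1,E_2,\dots$ are independent with standard exponential law $\mu$, and $\mathbf E:=(E_1,\dots,E_n)$, $S_n:=\sum_{i\le n}E_i$. As in [1], we take $Z_n=\mathbf E/S_n-\mathbf 1/n$. This vector is independent of $S_n$.

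The point $Z_n$ is the product of a uniform point of $\partial\Delta$ and an independent radius with density $(n-1)\rho^{n-2}$ on $[0,1]$. Hence
$$v_n(tK)=(n-1)\,t^{n-1}\int_t^\infty s_n(yK)\,y^{-n}\,dy .$$
For a symmetric body, $y\mapsto s_n(yK)$ is nondecreasing and right-continuous. This proves (1) and the inequality $v_n(K)\ge s_n(K)$. It also shows that $t\mapsto v_n(tK)$ is locally Lipschitz on $(0,\infty)$.

### 2.2 Log-concavity and transportation

We use Prékopa's theorem [12], which says that marginals of log-concave functions are log-concave. In particular, $t\mapsto v_n(tK)$ is log-concave.

Relative entropy is denoted by $\operatorname{Ent}(\cdot\mid\cdot)$. We write $\mathcal W_1$ for the Kantorovich distance on the line, which equals the $L_1$-distance between quantile functions.

**Lemma 2.1 (Mean central limit theorem [5]).** *Let $X_1,X_2,\dots$ be i.i.d. with mean zero and variance one. The $\mathcal W_1$-distance between the law of $n^{-1/2}\sum_{i\le n}X_i$ and $\mathcal N(0,1)$ is at most $\mathbb E|X_1|^3/\sqrt n$.*

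The next bound is standard.

**Lemma 2.2.** *If $\lambda$ is a probability measure with $\eta:=\operatorname{Ent}(\lambda\mid\mu)<\infty$, then $\mathcal W_1(\lambda,\mu)\le C(\sqrt\eta+\eta)$.*

*Proof.* Let $f$ be $1$-Lipschitz with $\mathbb Ef(E)=0$. Then $|f(x)|\le x+1$ for $x>0$, so $\log\mathbb Ee^{tf(E)}\le Ct^2$ for $0<t\le\frac12$. The entropy inequality gives $\int f\,d\lambda\le\eta/t+Ct$. Optimize in $t$ and use Kantorovich duality. $\square$

## 3 The proofs

We begin with two one-dimensional lemmas and then prove the four theorems in order.

### 3.1 The extremal weight

The integral in (2) equals
$$a_r\big(2r+\log(1-r)\big)+b_r\Big(2\log(1-r)+\frac r{1-r}\Big)-\log r-2(1-r).$$
Its values at $r=\frac12$ and $r=\frac35$ are $0.058\ldots$ and $-0.053\ldots$, so a root exists. Corollary 1.1 shows that $\sigma_*$ does not depend on the choice of root.

Put $\alpha:=a_r/\int w_r$ and $\beta:=b_r/\int w_r$. We have $b_r>0$, because $2(1-r)/(1+r)<\log(1/r)<(1-r)/r$. Thus $w_r$ is decreasing and nonnegative, and $\beta>0$. On $(0,1)$ define
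$$g(u):=w(u)-\alpha+\frac\beta{1-u},\qquad k(u):=-\int_0^u\frac{g(y)}y\,dy,\qquad \theta(u):=2+\log(1-u),$$
$$h(u):=\int_u^1\frac{w(y)-1}y\,dy,\qquad \psi(u):=(uh(u))'.$$

**Lemma 3.1.**

(a) *The function $uw(u)$ is concave on $[0,1]$, and $\int_0^1\frac{uw(u)}{1-u}\,du=1$.*

(b) *We have $\int_0^1k=0$. There is $u_1\in(0,1)$ with $k\ge0$ on $(0,u_1]$ and $k\le0$ on $[u_1,1)$.*

(c) *The function $\ell:=k-\beta\theta$ is Lipschitz. With $\gamma:=\alpha-\beta-1$,*
$$h(u)=-\gamma\log u+\ell(u)-\sigma_*^2.\tag{3}$$

(d) *We have $\int_0^1\psi=0$, $\int_0^1\psi^2=\sigma_*^2$, and $|\psi(u)|\le C(1+|\log u|)$.*

*Proof.* The function $g$ vanishes on $(0,r]$, is strictly convex on $[r,1)$, and tends to $+\infty$ at $1$. By the definitions of $a_r$ and $b_r$,
$$\Big(\int_0^1w_r\Big)\int_r^1g(u)\frac{1-u}u\,du=\frac{2(1-r)-(1+r)\log(1/r)}r+b_r\,\frac{1-r-r\log(1/r)}{1-r}=0.\tag{4}$$
Hence $g$ is first negative and then positive on $(r,1)$, and $g'(r+)<0$. So $k$ is first zero, then increases, and then decreases to $-\infty$. Its integral vanishes by (4) and Fubini's theorem. This proves (b).

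The function $uw(u)$ is concave on $[0,r]$ and affine on $[r,1]$. Its derivative jumps at $r$ by $rg'(r+)<0$. Equation (2) says that $\int_0^1w(u)/(1-u)\,du=2$, and (a) follows.

On $[r,1]$ the weight $w$ is a multiple of $(1-u)/u$. Thus (4) gives $\int gw=0$, that is,
$$1+\sigma_*^2=\int_0^1w^2=\alpha-2\beta .$$
Next,
$$\ell'(u)=\frac\beta{1-u}-\frac{g(u)}u=\frac{\gamma+1-w(u)}u .$$
The first expression is bounded on $(0,r]$ and the second on $[r,1)$, so $\ell$ is Lipschitz. The two sides of (3) have the same derivative. They also have the same integral, since $\int h=\int(w-1)=0$ and $\gamma-\beta-\sigma_*^2=0$. This proves (c).

Finally, $\psi=h+uh'$ and $uh'=1-w$, so $\psi^2=(uh^2)'+(w-1)^2$. Since $h(1)=0$ and $|h(u)|\le C|\log u|$, we obtain (d). $\square$

### 3.2 Log-concave functions of one variable

Let $q:(0,\infty)\to[0,\infty)$ be bounded and log-concave. Its distributional derivative $dq$ is a finite signed measure on $(0,\infty)$. Put
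$$V(q):=\int e^{-x}\,|dq|,\qquad V^-(q):=\int e^{-x}\,(dq)^- .$$
Since $q$ is unimodal,
$$V(q)=\int e^{-x}dq+2V^-(q)\le2\sup q.\tag{5}$$

**Lemma 3.2.** *Suppose that $\bar q:=\mathbb Eq(E)>0$, and let $d$ be the standard deviation of $q(E)$.*

(a) *We have $V^-(q)\le C(d+d^2/\bar q)$.*

(b) *Let $x_*$ lie in a compact interval $A\subset(0,\infty)$. Let $f$ be a bounded Borel function with $\mathbb Ef(E)=0$, $f\le0$ on $(0,x_*)$, and $f\ge0$ on $(x_*,\infty)$. Then*
$$\int f(x)e^{-x}\,dq(x)\le C_A\,\sup|f|\;d^2/\bar q,$$
*where $C_A$ depends only on $A$.*

*Proof.* By homogeneity we may assume $\bar q=1$. For (a), take $x_*=1$ and $A=\{1\}$. Constants in this proof may depend on $A$.

Suppose first that $d\le c$, with $c$ small. Fix four nondegenerate compact intervals in $(0,\infty)$, two on each side of $A$, disjoint from one another and from $A$. Each contains a point at which $|q-1|\le Cd\le\frac12$. By concavity, the slopes of $\log q$ between the two middle points have modulus at most $Cd$. Therefore
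$$|q(x_*)-1|\le Cd\qquad\text{and}\qquad|\kappa|\le Cd,\quad\text{where }\kappa:=(\log q)'(x_*+).$$
The measure $dq-\kappa q\,dx$ is nonnegative on $(0,x_*)$, nonpositive on $(x_*,\infty)$, and has no atom at $x_*$. Consequently,
$$\int fe^{-x}dq\le\kappa\,\mathbb E\big[f(E)(q(E)-1)\big]\le C\sup|f|\,d^2$$
and
$$V^-(q)\le2|\kappa|-\int_{x_*}^\infty e^{-x}dq=2|\kappa|+\int_{x_*}^\infty\big(q(x_*)-q(x)\big)e^{-x}dx\le Cd .$$

Now suppose that $d>c$. The function $\phi(x):=q(x)e^{-x}$ is a log-concave probability density. Integrating $\phi(x)\phi(y)\le\phi(\frac{x+y}2)^2$ in $x$ gives $\sup\phi\le2\int\phi^2\le2(1+d^2)$. As $e^{-x}dq=d\phi+\phi\,dx$, we get $V(q)\le2\sup\phi+1\le Cd^2$. This implies both claims. $\square$

### 3.3 Proof of the volume–surface inequality

We may assume that $n$ is large. Fix a symmetric body $K$ with norm $\|\cdot\|$, put $p:=v_n(K)>0$, and consider the closed convex cone
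$$\Gamma:=\{x\in\mathbb R^n:\|x-\bar x\mathbf 1\|\le n\bar x\}.$$
Then $Z_n\in K$ if and only if $\mathbf E\in\Gamma$. The symmetry of $K$ is used only through the implication
$$y\in\Gamma,\quad\bar y\le1\quad\Longrightarrow\quad2\cdot\mathbf 1-y\in\Gamma.\tag{6}$$

For $i\le n$ define, by integrating out the remaining coordinates,
$$p_i(x):=\mathbb P[\mathbf E\in\Gamma\mid E_i=x],\qquad q_i(x):=\mathbb P[\mathbf E\in\Gamma\mid E_1,\dots,E_{i-1},\,E_i=x].$$
Both functions take values in $[0,1]$ and are log-concave by Prékopa's theorem. For Borel functions $f$ on $(0,1)$ such that $uf(u)$ is bounded, set
$$J(f):=\sum_{i=1}^n\int_{(0,\infty)}f(e^{-x})\,e^{-x}\,dp_i(x),\qquad D:=J(1)=\sum_{i=1}^n\big(p-p_i(0+)\big).$$
The number $p_i(0)$ is the fraction of the $i$-th facet of $\Delta$ that lies in $K$. Since $\Gamma$ is closed, $p_i(0+)\le p_i(0)$. Hence
$$0\le n\big(v_n(K)-s_n(K)\big)\le D.\tag{7}$$

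Let
$$Y_n:=\frac1{\sigma_*\sqrt n}\sum_{i=1}^n\psi(e^{-E_i}),$$
which has mean zero and variance one by Lemma 3.1(d). Integration by parts and the independence of $Z_n$ and $S_n$ give
$$J(\log)=\mathbb E\big[1_\Gamma(\mathbf E)(n-S_n)\big]=0,\qquad J(h)=\sigma_*\sqrt n\,\mathbb E\big[1_\Gamma(\mathbf E)Y_n\big].$$
Applying $J$ to (3), we obtain
$$\sigma_*^2D=-\sigma_*\sqrt n\,\mathbb E\big[1_\Gamma(\mathbf E)Y_n\big]+J(\ell).\tag{8}$$
We must bound $J(\ell)$ from above. In $\ell=k-\beta\theta$, convexity will control the first term and symmetry the second.

Let $\nu$ be the inner unit normal of $\Gamma$. Let $\omega$ be surface measure on $\partial\Gamma\cap(0,\infty)^n$, weighted by $e^{-(x_1+\dots+x_n)}$. For bounded Borel $f$,
$$\int f(x_1,\dots,x_i)\,\nu_i\,d\omega=\mathbb E\int f(E_1,\dots,E_{i-1},x)\,e^{-x}\,dq_i(x).\tag{9}$$
For smooth $f$ with compact support in $(0,\infty)^i$, this is the divergence theorem together with Fubini's theorem. The general case follows because both sides are integrals against finite measures. If $f$ depends only on $x_i$, the same argument shows that both sides equal $\int fe^{-x}dp_i$.

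The next lemma uses only that $\Gamma$ is convex.

**Lemma 3.3.** *We have $\sum_{i=1}^n\mathbb EV(q_i)\le D+Cn^{2/3}$.*

*Proof.* By (5) and (9), it suffices to show that $\sum_i\mathbb EV^-(q_i)\le Cn^{2/3}$. Consider the martingale $P_i:=\mathbb P[\mathbf E\in\Gamma\mid E_1,\dots,E_i]$. Let $\delta:=n^{-2/3}$ and $\tau:=\inf\{i\ge0:P_i<\delta\}$.

Under $\mu$, the function $q_i$ has mean $P_{i-1}$. Its standard deviation $d_i$ satisfies $\sum_i\mathbb Ed_i^2\le1$, by orthogonality of martingale increments. Lemma 3.2(a) therefore gives
$$\sum_i\mathbb E\big[V^-(q_i);\,\tau\ge i\big]\le C(\sqrt n+\delta^{-1}).\tag{10}$$

For the remaining terms, let $q$ be bounded and log-concave, and let $m$ be an interior point of $\{q>0\}$. Then
$$-\int_{(m,\infty)}e^{-x}dq=\int_m^\infty\big(q(m)-q(x)\big)e^{-x}dx\le\mathbb E\,q(E\wedge m).$$
If $V^-(q)>0$, the left side tends to $V^-(q)$ as $m$ approaches the point where $q$ starts to decrease. Using a fixed enumeration of the positive rationals, we can thus choose measurable $m_i=m_i(E_1,\dots,E_{i-1})>0$ with
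$$V^-(q_i)\le\int q_i(x\wedge m_i)\,d\mu(x)+\frac1n .$$
Let $\mathbf E^{(i)}$ be $\mathbf E$ with $E_i$ replaced by $E_i\wedge m_i$, and let $B_i:=\{\tau<i,\ \mathbf E^{(i)}\in\Gamma\}$. Then
$$\sum_i\mathbb E\big[V^-(q_i);\,\tau<i\big]\le1+\sum_i\mathbb P[B_i].\tag{11}$$

We show that the events $B_i$ are nearly disjoint. Let $i<j$. On $B_i\cap B_j$, the midpoint $\widetilde{\mathbf E}:=\frac12(\mathbf E^{(i)}+\mathbf E^{(j)})$ lies in $\Gamma$. Its first $i-1$ coordinates, which determine the event $\{\tau<i\}$, are those of $\mathbf E$.

For every $m$, the image of $\mu$ under $x\mapsto\frac12(x+x\wedge m)$ is at most $2\mu$. Conditioning successively on the coordinates, we see that the law of $\widetilde{\mathbf E}$ is at most $4\mu^{\otimes n}$. Hence
$$\mathbb P[B_i\cap B_j]\le4\,\mathbb P[\tau<i,\ \mathbf E\in\Gamma]=4\,\mathbb E[P_\tau;\tau<i]\le4\delta .$$
Comparing the first two moments of $\sum_i1_{B_i}$ gives
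$$\Big(\sum_i\mathbb P[B_i]\Big)^2\le\sum_i\mathbb P[B_i]+4n^2\delta .$$
So $\sum_i\mathbb P[B_i]\le1+2n\sqrt\delta$. Together with (10) and (11), this proves the lemma. $\square$

For $M\in\mathbb N$, partition $(0,1]$ into the cells $(\frac{j-1}M,\frac jM]$. Let $\Pi$ be the operator that replaces a function by its average on each cell.

**Lemma 3.4.** *If $p\ge1/n$, then*
$$J(\Pi\theta)\ge-CM\sqrt{(D+n^{2/3})\log n}.$$

*Proof.* Let $\lambda$ be the law of $\mathbf E$ conditioned on $\{\mathbf E\in\Gamma,\ S_n\le n\}$. By independence, this event has probability $p\,\mathbb P[S_n\le n]\ge c/n$. Thus $\operatorname{Ent}(\lambda\mid\mu^{\otimes n})\le C\log n$.

Let $\xi$ be uniform on $(0,1)^n$, and let $R$ be the Knothe–Rosenblatt map for which $R(\xi)$ has law $\lambda$. This means that $R_i$ depends only on $\xi_1,\dots,\xi_i$, and that $u\mapsto R_i(\xi_1,\dots,\xi_{i-1},u)$ is the quantile function of the conditional law $\lambda_i$ of the $i$-th coordinate given the previous ones. Put $\eta_i:=\operatorname{Ent}(\lambda_i\mid\mu)$, a function of $\xi_1,\dots,\xi_{i-1}$. The chain rule for entropy gives $\sum_i\mathbb E\eta_i\le C\log n$. The quantile function of $\mu$ is $2-\theta$, so Lemma 2.2 yields
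$$\int_0^1\big|2-R_i(\xi_1,\dots,\xi_{i-1},u)-\theta(u)\big|\,du\le C(\sqrt{\eta_i}+\eta_i).\tag{12}$$

For $x\in(0,\infty)^n$, consider the product of cells containing $(e^{-x_1},\dots,e^{-x_n})$. Let $T(x)$ and $\bar\eta_i(x)$ be the averages of $2\cdot\mathbf 1-R$ and of $\eta_i$ over this product. Then $T$ is bounded, $T_i$ depends only on $x_1,\dots,x_i$, and $\bar\eta_i$ depends only on $x_1,\dots,x_{i-1}$. Also, $\sum_i\mathbb E\bar\eta_i(\mathbf E)\le C\log n$. By (12) and Jensen's inequality, for every $x$,
$$\big|T_i(x)-\Pi\theta(e^{-x_i})\big|\le CM\big(\sqrt{\bar\eta_i(x)}+\bar\eta_i(x)\big).$$

By (6) and convexity, $T$ takes its values in $\Gamma$. An inner normal of a convex cone has nonnegative inner product with every point of the cone. So (9) gives
$$0\le\int\langle T,\nu\rangle\,d\omega\le J(\Pi\theta)+CM\sum_i\mathbb E\Big[\big(\sqrt{\bar\eta_i(\mathbf E)}+\bar\eta_i(\mathbf E)\big)V(q_i)\Big].$$
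Since $V(q_i)\le2$, the Cauchy–Schwarz inequality bounds the last sum by
$$C\Big(\log n\sum_i\mathbb EV(q_i)\Big)^{1/2}+C\log n .$$
Lemma 3.3 completes the proof. $\square$

*Proof of Theorem A.* If $p<1/n$, then $v_n(K)-s_n(K)<1/n$ and we are done. Assume $p\ge1/n$, take $M:=\lceil n^{1/12}\rceil$, and write
$$J(\ell)=J(\Pi k)-\beta J(\Pi\theta)+J(\ell-\Pi\ell).$$
The variables $p_i(E_i)-p$ are projections of $1_\Gamma(\mathbf E)$ onto mutually orthogonal subspaces of $L_2$. Hence
$$\sum_i\operatorname{Var}p_i(E)\le p.\tag{13}$$

By Lemma 3.1(b), the function $\Pi k$ has integral zero. It is nonnegative to the left and nonpositive to the right of a point within $1/M$ of $u_1$. Moreover, $\sup|\Pi k|\le M\int|k|\le CM$. For large $n$, Lemma 3.2(b) therefore applies to $f(x)=\Pi k(e^{-x})$ with a fixed interval $A$. Together with (13), it gives $J(\Pi k)\le CM$.

By (5), Lemma 3.2(a), and (13), we have $\sum_iV(p_i)\le D+C\sqrt n$. Since $\ell$ is Lipschitz,
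$$|J(\ell-\Pi\ell)|\le\frac CM(D+\sqrt n).$$
Combining these bounds with Lemma 3.4, we find
$$J(\ell)\le CM\sqrt{(D+n^{2/3})\log n}+\frac CM(D+\sqrt n).\tag{14}$$

The first term on the right of (8) is at most $\sigma_*\sqrt n$. For large $n$, the right side of (14) is at most $\frac12\sigma_*^2D+C\sqrt n$. Hence $D\le C\sqrt n$. Inserting this into (14) gives $J(\ell)\le Cn^{5/12}\sqrt{\log n}\le Cn^{3/7}$. By (7) and (8),
$$v_n(K)-s_n(K)\le-\frac{\mathbb E[Y_n;\,Z_n\in K]}{\sigma_*\sqrt n}+Cn^{-4/7}.\tag{15}$$

By Lemmas 2.1 and 3.1(d), we can couple $Y_n$ with a standard Gaussian variable $N$ so that $\mathbb E|Y_n-N|\le C/\sqrt n$. For every event $B$ of probability $p$,
$$-\mathbb E[N;B]\le-\mathbb E[N;N\le\Phi^{-1}(p)]=I(p).$$
The theorem now follows from (15). $\square$

### 3.4 Proof of the threshold bound

*Proof of Theorem B.* Let $y(t):=v_n(e^{t/\sqrt n}K)$. By (1) and Theorem A, for a suitable $\varepsilon=Cn^{-1/14}$,
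$$\sigma_*y'\le I(y)+\varepsilon I(\tfrac12)\qquad\text{almost everywhere.}$$
Put $z:=(y+\varepsilon/2)/(1+\varepsilon)$. Concavity of $I$ gives $I(y)+\varepsilon I(\frac12)\le(1+\varepsilon)I(z)$, and so $\sigma_*z'\le I(z)$. Thus $\zeta:=\Phi^{-1}\circ z$ is nondecreasing and $\sigma_*^{-1}$-Lipschitz, and $|y-z|\le\varepsilon/2$.

The bound for shells follows because, among intervals of length $t/\sigma_*$, the centered one has the largest Gaussian measure. $\square$

### 3.5 Proof of sharpness

We first record that a central limit theorem determines the difference $v_n-s_n$.

**Lemma 3.5.** *Let $\|\cdot\|_{(n)}$ be norms on $H_n$ such that $\sqrt n(\|Z_n\|_{(n)}-1)\xrightarrow{d}\mathcal N(0,\sigma^2)$, with $\sigma>0$. If $K_n$ is the centered ball of $\|\cdot\|_{(n)}$ with $v_n(K_n)=p\in(0,1)$, then $\sqrt n(v_n(K_n)-s_n(K_n))\to I(p)/\sigma$.*

*Proof.* The concave functions $F_n(x):=\log\mathbb P[\|Z_n\|_{(n)}\le1+x/\sqrt n]$ converge pointwise to the smooth function $\log\Phi(x/\sigma)$. The radius of $K_n$ is $1+x_n/\sqrt n$ with $x_n\to\sigma\Phi^{-1}(p)$. By concavity, $F_n'(x_n+)\to I(p)/(\sigma p)$. Now apply (1). $\square$

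*Proof of Theorem C.* By Lemma 3.1(a), $W_n$ is concave. It vanishes at $0$ and $1$ and is positive in between. Summation by parts gives
$$\Lambda_n(z)=n\sum_{j=1}^n\Big(W_n\big(\tfrac jn\big)-W_n\big(\tfrac{j-1}n\big)\Big)z_{[j]} .$$
The coefficients are nonincreasing in $j$, so $\Lambda_n$ is a maximum of linear forms. It is positive on $H_n\setminus\{0\}$. Hence $\|\cdot\|_*$ is a norm.

By Rényi's representation of exponential order statistics [13], the normalized gaps
$$G_j:=j\big((Z_n)_{[j]}-(Z_n)_{[j+1]}\big)\quad(j<n),\qquad G_n:=n(Z_n)_{[n]}+1,$$
form a vector with the law of $\mathbf E/S_n$. In these variables,
$$X:=\Lambda_n(Z_n)=\sum_{j=1}^n\frac{W_n(j/n)}{j/n}\,G_j,\qquad X':=\Lambda_n(-Z_n)=\sum_{j=1}^n\frac{W_n(1-j/n)}{j/n}\,G_j .$$
The functions $W_n(u)/u$ and $W_n(1-u)/u$ are monotone and bounded uniformly in $n$. Comparing sums with integrals and using Lemma 3.1(a), we get
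$$\mathbb EX=1+n^{-1/4}\log4+O(n^{-1}),\qquad\mathbb EX'=1+3n^{-1/4}\log\tfrac43+O(n^{-1}).$$
In particular, $\rho_n:=\mathbb E[X-X']\ge cn^{-1/4}$ for large $n$.

For uniformly bounded coefficients $c_j$ with average $\bar c$,
$$\sum_jc_jG_j-\bar c\ \overset d=\ S_n^{-1}\sum_j(c_j-\bar c)(E_j-1),$$
and the right side is independent of $S_n$. Its variance is therefore $\sum_j(c_j-\bar c)^2/(n(n+1))$, and its fourth moment is $O(n^{-2})$. It follows that $n\operatorname{Var}X\to\sigma_*^2$. The theorems of Lindeberg and Slutsky give $\sqrt n(X-\mathbb EX)\xrightarrow{d}\mathcal N(0,\sigma_*^2)$. Moreover,
$$\mathbb E\big(\|Z_n\|_*-X\big)^2=\mathbb E(X'-X)_+^2\le\rho_n^{-2}\,\mathbb E(X'-X+\rho_n)^4=O(n^{-3/2}).$$
So both conclusions pass from $X$ to $\|Z_n\|_*$, whose mean tends to $1$. Lemma 3.5 gives the last assertion. $\square$

*Proof of Corollary 1.1.* Suppose that $\sqrt n(\|Z_n\|_{(n)}-1)$ converges in distribution to a real random variable $L$. Then so does $\sqrt n\log\|Z_n\|_{(n)}$. Let $\zeta_n$ be the functions that Theorem B provides for the unit balls.

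The sequence $\zeta_n(0)$ is bounded, since otherwise the distribution function of $L$ would be constant. A subsequence of $(\zeta_n)$ thus converges to a $\sigma_*^{-1}$-Lipschitz function $\zeta$, and $L$ has distribution function $\Phi\circ\zeta$. Hence $\zeta(L)$ is standard Gaussian, and
$$1=\operatorname{Var}\zeta(L)\le\sigma_*^{-2}\operatorname{Var}L .$$
This proves the second claim.

For the first claim, normalize so that $\mathbb E\|Z_n\|_{(n)}=1$. Along any subsequence on which $n\operatorname{Var}\|Z_n\|_{(n)}$ is bounded, the variables $\sqrt n(\|Z_n\|_{(n)}-1)$ are tight. The preceding argument and Fatou's lemma give the lower bound. Theorem C gives the upper bound. $\square$

### 3.6 Proof of uniqueness

*Proof of Theorem D.* Let $z:=\Phi^{-1}(p)$, and let $A_n$ be the symmetric difference of the events $\{Z_n\in K_n\}$ and $\{Y_n\le z\}$. By (15) and the hypothesis,
$$\mathbb E[Y_n;Z_n\in K_n]\le-I(p)+o(1).$$
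The central limit theorem and uniform integrability give $\mathbb P[Y_n\le z]\to p$ and $\mathbb E[Y_n;Y_n\le z]\to-I(p)$. Therefore
$$\mathbb E\big[|Y_n-z|;A_n\big]=\mathbb E[Y_n-z;Z_n\in K_n]-\mathbb E[Y_n-z;Y_n\le z]\le o(1).$$
Since the limit law of $Y_n$ has no atom at $z$,
$$\mathbb P[A_n]\longrightarrow0.\tag{16}$$
By Theorem C, the same holds with $K^*_{n,p}$ in place of $K_n$. The theorem follows. $\square$

## 4 Comparison with $\ell_p^n$-balls

The $\ell_p$-norm of a uniform point in the unit ball of $\ell_p^n$ has distribution function $t^n$ on $[0,1]$. Its ratio of variance to squared mean is $1/(n(n+2))$. The simplex and the crosspolytope give the same order of relative fluctuations for every $\ell_q$-norm with $1<q<\infty$, see [1, 8]. Corollary 1.1 shows that they behave differently once the norm is optimized.

We can also compare $\sigma_*$ with the constants $\sigma_q$ of [1].

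**Proposition 4.1.** *For every $1\le q<\infty$ we have $\sigma_q>\sigma_*$. In particular, by Lemma 3.5, the $\ell_q$-balls in $H_n$ are not asymptotically extremal in Theorem A for any fixed volume fraction in $(0,1)$.*

*Proof.* Corollary 1.1 gives $\sigma_q\ge\sigma_*$. Let $\mu_q:=\mathbb E|E-1|^q$. The decomposition in [1, Section 5] and a first-order Taylor expansion give
$$\sqrt n\big(n^{1-1/q}\mu_q^{-1/q}\|Z_n\|_q-1\big)=\frac1{\sqrt n}\sum_{i=1}^n\chi(E_i)+o_{\mathbb P}(1),$$
where $\chi$ is a linear combination of $1$, $x$, and $|x-1|^q$ with $\mathbb E\chi(E)=0$.

Suppose that $\sigma_q=\sigma_*$. By Lemma 3.5, relation (16) applies to the $\ell_q$-balls of volume fraction $\frac12$. So $Y_n$ and $\sum_i\chi(E_i)$ have the same sign with probability tending to one. By the bivariate central limit theorem, $\psi(e^{-x})$ must be a multiple of $\chi(x)$. It is then real analytic on $(0,1)$.

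However, direct computation shows that $\psi(e^{-x})$ is affine for $x<\log(1/r)$. For $x>\log(1/r)$, it differs from an affine function by
$$\beta\Big(\frac1{1-e^{-x}}-\log(1-e^{-x})\Big),$$
which is not affine on any interval. Since $\log(1/r)<1$, this is a contradiction. $\square$

**Remark 4.2.** A simple norm comes close to the optimum. Replacing $W_n$ by $\min\{u,1-u\}$ in the definition of $\Lambda_n$ gives $\min_{t\in\mathbb R}\|z-t\mathbf 1\|_1$, the $\ell_1$-deviation from the median. The variance formula in the proof of Theorem C shows that its constant is
$$\frac{2(1-\log2)}{(\log2)^2}-1\approx0.277 .$$

**Remark 4.3.** The results are affinely invariant. They hold in every simplex, for bodies symmetric about its centroid, provided each facet receives mass $1/n$ in the definition of $s_n$.

The centroid cannot be replaced by an arbitrary point of the simplex. Let $m:=\lfloor n/(2\log n)\rfloor$ and consider, in barycentric coordinates, the set
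$$\{n^{-3}\le x_i\le2n^{-1}\log n\ \text{ for all }i\le m\}.$$
For large $n$ it is symmetric about a point of the simplex, and intersecting it with a large ball around that point makes it bounded. It contains a fraction $1-O(1/n)$ of the volume but misses $m$ facets entirely. Its volume and surface fractions therefore differ by at least $(1-o(1))/(2\log n)$.
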